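# Proving Wilson's Algorithm Correct More Simply than by Cycle Popping

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Wilson's algorithm [12] grows a random spanning tree outward from its root. Choose a vertex outside the current tree, walk at random from it until the tree is hit, erase the loops of the walk, and attach what remains. The algorithm takes a few lines to state. The usual proofs that it is correct take more: they either introduce infinite stacks and show that cycles can be popped in any order, or compute a product of Green's functions and show that it is symmetric.

This paper gives a proof by induction with a single equation. If the first walk comes back to its starting vertex, the algorithm has started over. If it does not, that vertex might as well have been a root. This sharpens an observation of Huber [4], discussed in §2. The proof has the following features:

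- It uses no stacks, determinants or Green's functions, and no lemma about changing the order of operations.
- It covers every weighted directed graph that has a spanning tree of positive weight with the given root, and every order of the starting vertices.
- Wilson's running time results for irreducible chains follow from it, with the same constants.

Let $p$ be a Markov chain on a set $V$ of $n$ vertices, and let `RandomSuccessor`$(u)$ return $v$ with probability $p(u,v)$, independently at each call. For $R\subseteq V$, an *$R$-forest* is a map $F:V\setminus R\to V$ whose arrows $u\to F(u)$ form no cycle, so that they lead from every vertex to $R$. An $\{r\}$-forest is a spanning tree rooted at $r$. Put

$$w(F)=\prod_{u\notin R}p(u,F(u)),\qquad Z(R)=\sum_{R\text{-forests }F}w(F).$$

Call $R$ *accessible* if the chain can reach it from every vertex, or equivalently if $Z(R)>0$.

Nothing is lost by taking the weights to be transition probabilities. Given arbitrary nonnegative edge weights and a fixed root, we normalize the weights leaving each other vertex. If the root is free, we first add self-loops to make the total outgoing weights equal. In either case all the trees in question have their weights multiplied by the same constant.

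Figure 1 shows the algorithm with a set $R$ of roots and a finite list $L$ of starting vertices. The list must contain every vertex outside $R$, and it may contain roots and repetitions. Wilson's `RandomTreeWithRoot`$(r)$ is the case $R=\{r\}$, $L=(1,\dots,n)$.

```
Forest(R, L)
    S ← R
    for each entry i of L, in order
        u ← i
        while u ∉ S
            Next[u] ← RandomSuccessor(u)
            u ← Next[u]
        u ← i
        while u ∉ S
            add u to S
            u ← Next[u]
    return Next
```

Figure 1: Wilson's algorithm with a set of roots.

The three theorems below contain Theorems 1–3 of [12]. The first is the main one.

**Theorem 1** *If $R$ is accessible, then for every list $L$ as above,* `Forest`$(R,L)$ *returns each $R$-forest $F$ with probability $w(F)/Z(R)$.*

When $p$ is irreducible, let $\pi$ be its stationary distribution and $E_uT_v$ the expected time to reach $v$ from $u$, with $E_uT_u=0$. Define

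$$C(r)=\sum_u\pi(u)\,(E_uT_r+E_rT_u),\qquad \tau=\sum_{u,v}\pi(u)\pi(v)\,E_uT_v .$$

Thus $\sum_r\pi(r)C(r)=2\tau$.

**Theorem 2** *Let $R$ be accessible and $u\notin R$. For every list, the number of calls to* `RandomSuccessor`$(u)$ *is distributed as the number of visits to $u$, counting time 0, by a walk started at $u$ and stopped at $R$. If $p$ is irreducible and $R=\{r\}$, the expected total number of calls is $C(r)$.*

To sample a tree whose root is not prescribed, Wilson adjoins a death vertex $\Delta$. At each step the walk *dies* (moves to $\Delta$) with probability $\varepsilon$, and otherwise calls `RandomSuccessor`. The procedure `Attempt`$(\varepsilon)$ runs `Forest`$(\{\Delta\},(1,\dots,n))$ for this chain, and stops with failure at the second death. If there is only one death, it removes $\Delta$ and returns the remaining tree. `RandomTree` makes attempts with $\varepsilon=\frac12,\frac14,\frac18,\dots$ until one succeeds.

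**Theorem 3** *If some rooted spanning tree has positive weight, then* `RandomTree` *returns each rooted spanning tree with probability proportional to its weight. If $p$ is irreducible and $n\ge2$, the expected number of calls to* `RandomSuccessor` *is at most $22\tau$.*

All three proofs are in §3.

## 2. Relation to Previous Work

The theorems are known, and only the proofs are at issue. We compare these first for correctness and then for running time.

### 2.1. Proofs of correctness

Wilson [12] places an infinite stack of random arrows at each vertex and colors the arrows by depth. He shows that the colored cycles that get popped, and the tree beneath them, do not depend on the order of popping. He then factors their joint probability. Textbook accounts follow this route [9, §4.1], and partial rejection sampling [2] extends it to other problems.

A second family of proofs, going back to Lawler [6] and Marchal [10] (see also [5]), computes the probability of a tree as its weight times a product of Green's functions. The factors depend on the order in which vertices join the tree, and one must show that their product does not. This is usually done with Cramer's rule, and Pitman and Tang [11] use forest identities instead. Hu, Lyons and Tang [3] obtain another proof from a bijection related to the BEST theorem. We share with the Green's function proofs the step of cutting a walk at its returns to the starting vertex, but we never form the product.

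The closest work is that of Huber [4, §5]. He observes that Wilson's algorithm for uniform trees is an instance of his *partially recursive acceptance rejection*: draw one coordinate, recursively generate enough of the others to test it, and start again if the test fails. He infers correctness from the correctness of this general protocol, which he proves using his Fundamental Theorem of Perfect Simulation. The idea of reading loop erasure as recursive rejection is therefore his. His identification of the two algorithms is informal, and does not say which distribution the recursive call samples.

What we add is the exact subproblem. It is the same algorithm, with the starting vertex made a root and its successor placed at the head of the list. Once this is said, the general protocol and its correctness theorem can be dropped, and ordinary induction suffices for arbitrary weights.

| Proof | What has to be established |
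|---|---|
| Wilson [12] | stack model; popping order is irrelevant; factorization over colored cycles |
| Lawler [6], Marchal [10] | law of a loop-erased path; symmetry of a product of Green's functions |
| Huber [4] | correctness of a general recursive protocol; that the algorithm is an instance of it |
| This paper | equation (1) below |

Table 1: Ingredients of proofs of Theorem 1.

### 2.2. Running time

Wilson counts the calls at a vertex $u$ by starting the algorithm at $u$, which the cycle popping theorem permits. Marchal [10] finds the generating function of the running time as a ratio of determinants, and Le Jan [7] describes the erased loops by a Poisson ensemble. We also start at $u$, but we justify this by Theorem 1 itself, using Wilson's death vertex as a probe. For Theorem 3 we keep Wilson's three estimates for a single attempt. We derive them from Theorem 2 and shorten the final summation.

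## 3. Proofs of Theorems

We first record what one pass through the main loop does. Since $R$ is accessible, the walk from $i$ reaches $S$ with probability 1. At that moment $Next$ holds the last exit from each vertex that the walk has left. These arrows lead to vertices with ever later last visits. So from $i$ they trace a path without repetitions, *which ends with the final step of the walk* and *depends only on the part of the walk from its last visit to $i$ onward*. The arrows of this path are never changed again, and any others just written are overwritten before they are used. In particular the algorithm returns an $R$-forest with probability 1.

**Proof of Theorem 1:** We induct on $|V\setminus R|$, the case $R=V$ being trivial. Let $x$ be the first entry of $L$ outside $R$, and let $q<1$ be the probability that the walk from $x$ returns to $x$ before hitting $R$. Fix an $R$-forest $F$ and write $P(F)$ for the probability that it is returned. Let $y=F(x)$, and let $F'$ be the $(R\cup\{x\})$-forest obtained by deleting the arrow $x\to y$. We claim that

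$$P(F)=q\,P(F)+p(x,y)\,\frac{w(F')}{Z(R\cup\{x\})}. \tag{1}$$

If the first walk returns to $x$, the algorithm starts afresh. This gives the first term.

To produce $F$ without such a return, the walk must first step to $y$. From there, compare the run with `Forest`$(R\cup\{x\},(y,L))$, using the same random choices. Both follow the same walk until it hits $R\cup\{x\}$.

- If it hits $x$, the original run has returned to $x$. The comparison run joins $y$ to $x$, so it does not produce $F'$, which joins $y$ to $R$.
- If it hits $R$, the two runs now have the same set $S$ and have fixed the same arrows, except for $x\to y$. They agree from then on.

So after the step to $y$, the original run produces $F$ without returning to $x$ exactly when the comparison run produces $F'$. By induction this has probability $w(F')/Z(R\cup\{x\})$, which proves (1).

Since $p(x,y)w(F')=w(F)$, equation (1) says that $P(F)$ is $w(F)$ times a constant independent of $F$. The probabilities sum to 1, so the constant is $1/Z(R)$. □

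The remaining proofs use the fact that the final step of a walk is always kept. Thus every death shows up in the output as an arrow to $\Delta$.

**Proof of Theorem 2:** Let $N_u$ be the number of calls at $u$, and fix $0<z<1$. Adjoin a new root $\Delta$, and divert each call at $u$ to $\Delta$ independently with probability $1-z$. The new run agrees with the old one until a call is diverted, so

$$E\big[z^{N_u}\big]=\Pr[\text{no call is diverted}]=\Pr[\text{the new output has no arrow to }\Delta].$$

By Theorem 1 the right side does not depend on the list. As this holds for all $z$, neither does the distribution of $N_u$. We may therefore put $u$ first. Then $u$ joins $S$ when the first walk ends, and $N_u$ is the number of visits to $u$ by that walk.

Now let $p$ be irreducible and $R=\{r\}$. For $u\neq r$, consider a walk from $u$ to $r$ and then back to $u$. It enters each vertex as often as it leaves it, so the expected numbers of departures form a stationary vector. This vector must be $(E_uT_r+E_rT_u)\,\pi$. All departures from $u$ occur before $r$ is reached, which gives the standard identity [1, ch. 2]

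$$E[N_u]=\pi(u)\,(E_uT_r+E_rT_u).$$

Both sides vanish when $u=r$. Summing over $u$ gives $C(r)$. □

Every vertex other than $r$ needs at least one call, so $C(r)\ge n-1$ and hence $2\tau\ge n-1$. For $n\ge 2$ the rest of the work is proportional to the number of calls.

**Proof of Theorem 3:** Imagine each attempt run to completion. It succeeds exactly when its output has a single arrow to $\Delta$. Such outputs correspond to the rooted spanning trees $T$ of $V$, and have weights $\varepsilon(1-\varepsilon)^{n-1}w(T)$. By Theorem 1, a successful attempt has the required distribution. All other outputs have weight $O(\varepsilon^2)$, so the probability of success tends to 1 as $\varepsilon\to0$, and `RandomTree` halts with probability 1.

For the time bound, put $\theta=2\tau\ge1$ and choose $r$ with $C(r)\le\theta$. Let $M$ be the number of steps in a completed attempt, deaths included. By Theorem 2, $E[M]$ is the sum over $u$ of the expected number of visits to $u$ by a mortal walk started at $u$. The visits made before hitting $r$ contribute at most $C(r)$ to this sum. The others contribute at most the expected lifetime of a mortal walk from $r$, which is $1/\varepsilon$. Hence

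$$E[M]\le 1/\varepsilon+\theta .$$

Each step is a death with probability $\varepsilon$ given the past, so the expected number of deaths is $\varepsilon E[M]\le1+\varepsilon\theta$. There is always at least one death, so the attempt fails with probability at most $\varepsilon\theta$. An actual attempt stops at the second death, so its expected number of steps is at most $2/\varepsilon$, as well as at most $1/\varepsilon+\theta$.

It remains to add these bounds. Let $m$ be the least power of 2 exceeding $\theta$, and let $\kappa=\theta/m\in[\frac12,1)$. The attempts with $1/\varepsilon<m$ take fewer than $2m$ steps altogether on average. For $j\ge0$, the attempt with $1/\varepsilon=2^jm$ is made with probability at most $a_j$, where

$$a_0=1,\qquad a_{j+1}=\kappa\,2^{-j}a_j .$$

Since $2^jm\,a_j=2\theta a_{j-1}$ for $j\ge1$, the expected total number of steps is at most

$$2m+\sum_{j\ge0}a_j(2^jm+\theta)=3m+3\theta\sum_{j\ge0}a_j\le3\theta\Big(\frac1\kappa+1+\kappa+\frac23\kappa^2\Big).$$

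Here we used $a_1=\kappa$, $a_2=\kappa^2/2$, and $a_{j+1}\le a_j/4$ for $j\ge2$. The expression in parentheses is convex, and equals $11/3$ at both $\kappa=\frac12$ and $\kappa=1$. The total is therefore at most $11\theta=22\tau$. □

If only the entries touched by a failed attempt are cleared afterwards, all other work is $O(n)$ plus a constant per step. The expected running time is then $O(\tau)$.

## Note

Summing (1) over $F$ gives $Z(R)=(1-q)\,Z(R\cup\{x\})$. Iterating this identity recovers the product of Green's functions in [6], [8] and [10]. The product equals $1/Z(R)$, so its symmetry is now a consequence of the theorem. Wilson's auxiliary statement that a *fixed* set of stacks yields the same tree under every popping order [12, Theorem 4] is neither used nor reproved here.
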